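\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\vt}{\vartheta}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\title{The Power and Limits of Satisficing Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisficing Thompson sampling plays each action with the posterior probability that it equals a designated target. Existing guarantees require a bound on the information ratio. They do not say how to choose the target in an arbitrary problem, or how close the best choice comes to the Bayes-optimal policy. We address both questions for general priors and feedback. Let $N$ be the effective horizon, $\rho$ the optimal discounted regret and $H$ the entropy of the prior. We give an algorithm, polynomial in $N$ and the size of a finite model, that computes a target with regret $O(\sqrt{\rho HN})$. Whatever the entropy, some target has regret $O((\rho N)^{2/3})$. In the worst case no target improves on the smaller of these bounds by more than a factor of order $\sqrt{\log N}$, unless both exceed $N$. If the target may not depend on the agent's own trajectory and there are $m$ possible outcomes, the entropy-free rate is $m^{1/3}(\rho N)^{2/3}$, up to logarithmic factors.
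\end{abstract}

\section{Introduction}

Consider a recommendation system that meets a new user and expects a limited number of interactions. Some items are worth showing because the user may like them. Others are worth showing because the reaction indicates where to look next. A Bayes-optimal policy weighs both motives against the time available, but it solves a dynamic program that is rarely tractable. Thompson sampling (TS) \cite{thompson} simply draws a model from the posterior and plays that model's best action. It therefore insists on exact optimality, and it never plays an action for information alone.

Russo, Tse and Van Roy \cite{rtv} addressed the first defect. They measure performance by discounted regret, and their satisficing Thompson sampling (STS) aims at a near-optimal \emph{target} action. In the general form given by Russo and Van Roy \cite{rv22}, STS plays each action with the posterior probability that it is the target. For a discount factor $\alpha$ and $N=1/(1-\alpha)$, their regret bound has order $DN+\sqrt{\Gamma R(D)N}$. Here $D$ is the shortfall of the target, $R(D)$ is a rate-distortion function and $\Gamma$ is an information ratio, which has to be controlled separately for each class of models. The choice of target, and the limits of what satisficing can achieve, are raised as a central question in \cite{rv22}.

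This paper answers that question with the Bayes-optimal policy as the benchmark. Suppose that the optimal regret is at most $\rho\in[1,N]$ and the prior has entropy at most $H\ge\log(9N)$. We show that the regret of STS with the best target, in the worst case over such problems, is
\begin{equation}\label{eq:law}
\min\left\{N,\ \sqrt{\rho HN},\ (\rho N)^{2/3}\right\}
\end{equation}
up to a factor of order $\sqrt{\log N}$. There are three parts to this result.
\begin{enumerate}
\item \emph{The optimal regret can always replace the information ratio.} For finite models, a target with regret $O(\sqrt{\rho HN})$ is found by simulation in polynomial time, with no dynamic programming (Theorem \ref{thm:hts}). Targets that attain the rate-distortion function can have linear regret where this one has regret $O(\sqrt N\log N)$ (Theorem \ref{thm:example}).
\item \emph{STS is universal.} For every policy and every $T$, some target lets STS earn that policy's $T$-period average reward in every period, apart from a one-time cost of $T^2/2$ (Theorem \ref{thm:adapted}). The choice of target can thus repair the second defect of TS as well.
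\item \emph{These losses are unavoidable} (Theorem \ref{thm:lower}).
\end{enumerate}
The target in \cite{rtv} depends on the agent's own trajectory, whereas the targets in \cite{rv22} depend only on the environment and on exogenous randomness. We show that this difference matters. With $m$ possible outcomes, the restriction multiplies the last term of \eqref{eq:law} by $m^{1/3}$, up to logarithmic factors (Theorems \ref{thm:fixed} and \ref{thm:lowerfixed}).

Several papers develop the analysis of \cite{rv16,rtv}. Dong and Van Roy \cite{dong} apply rate-distortion arguments to TS itself. Arumugam and Van Roy \cite{blasts} compute targets with the Blahut--Arimoto algorithm, and their guarantee assumes a uniformly bounded information ratio. Xu, Zhu and Van Roy \cite{xu} use a prescribed sequence of targets. The closest comparison with the Bayes-optimal policy that we know is by Sellke and Valiant \cite{sv}, who prove that TS makes at most twice the optimal number of mistakes when arms are independent. With dependent arms TS can be far from optimal, which led Russo and Van Roy \cite{ids} to replace probability matching by information-directed sampling. Foster et al.\ \cite{dec} relate the minimax regret of a model class to a one-step tradeoff between regret and information, again with algorithms that optimize in each period. Our upper bounds hold prior by prior, for a policy that draws one posterior sample per period. The results also apply to an ideal sequence model that is trained to predict an action label and then samples from its prediction, since such a model performs probability matching \cite{dpt}. Borrowed techniques are credited where they are used.

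\section{Problem Formulation}

A parameter $\theta\in\Theta$ is drawn from a known prior. In period $t=0,1,\ldots$ the agent selects $A_t$ from a countable set $\A$ and observes an outcome $Y_t\in\Y$, drawn afresh from a distribution $P_{\theta,A_t}$. The spaces $\Theta$ and $\Y$ are standard Borel. Each outcome $y$ carries a reward $R(y)\in[0,1]$. The gap of action $a$ under parameter $\vt$ is
\[
\ell_\vt(a)=\sup_{a'}\int R\,dP_{\vt,a'}-\int R\,dP_{\vt,a}\in[0,1].
\]
The history $\F_t$ consists of $(A_s,Y_s)_{s<t}$ and a seed $\xi$ that is independent of $\theta$. A policy selects $A_t$ from $\F_t$, possibly with fresh randomization. Its discounted regret and its $T$-period average regret are
\[
\Reg(\pi)=\E\sum_{t=0}^\infty\alpha^t\ell_\theta(A_t),
\qquad
r_T(\pi)=\frac1T\,\E\sum_{t=0}^{T-1}\ell_\theta(A_t).
\]
Throughout, $N=1/(1-\alpha)\ge4$, and $\rho\in[1,N]$ is any number such that some policy has regret at most $\rho$. We write $H\ge1$ for an upper bound on the entropy of $\theta$. Logarithms are natural. Since $\alpha^t\ge1/e$ for $t\le N-1$, a policy with regret at most $\rho$ satisfies
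\begin{equation}\label{eq:short}
r_T(\pi)\le e\rho/T\qquad\text{for all }T\le N.
\end{equation}

\section{Algorithms}\label{sec:alg}

A \emph{fixed target} is a family $p=(p_\vt)_{\vt\in\Theta}$ of distributions on $\A$, which may depend on the seed. It defines an action $\tilde A\sim p_\theta$ that is independent of the interaction given $(\theta,\xi)$. In each period, STS with target $p$ proceeds as follows:
\begin{enumerate}
\item Draw $\hat\theta_t$ from the posterior $\nu_t=\Prob(\theta\in\cdot\mid\F_t)$.
\item Draw $A_t$ from $p_{\hat\theta_t}$.
\end{enumerate}
We write $\Reg(p)$ for its regret. TS is the case in which $p_\vt$ selects an optimal action. More generally, a policy \emph{matches} a random action $\tilde A$ if
\begin{equation}\label{eq:match}
\Prob(A_t\in\cdot\mid\F_t)=\Prob(\tilde A\in\cdot\mid\F_t)\qquad\text{for all }t.
\end{equation}
Here $\tilde A$ may depend on the whole trajectory, as does the first $\epsilon$-optimal action played, the benchmark used in \cite{rtv}.

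We now give a method for choosing a fixed target when $\Theta$, $\A$ and $\Y$ are finite. Assume that the prior has full support and that $|\A|\ge2$. For a distribution $\nu$ on $\Theta$, let $p_\nu$, $\ell_\nu$ and $P_{\nu,a}$ be the $\nu$-averages of $p_\vt$, $\ell_\vt$ and $P_{\vt,a}$. The information gain of action $a$ is
\[
g_\nu(a)=\int\D(P_{\vt,a}\|P_{\nu,a})\,d\nu(\vt),
\]
where $\D$ is Kullback--Leibler divergence. Let $\Lambda$ be the set of powers of two in $[1,64N]$. For each $\lambda\in\Lambda$, \emph{hindsight target selection} sets $B=1+\lambda\log|\Y|$ and $n=\lceil2B^2N^2\log|\A|\rceil$, and starts from uniform distributions $p^1_\vt$. For $i=1,\ldots,n$ and each $\vt\in\Theta$ it does the following:
\begin{enumerate}
\item Draw $G$ with $\Prob(G=t)=(1-\alpha)\alpha^t$.
\item Simulate $G$ periods of STS with target $p^i$, starting from the prior, with outcomes generated by $\vt$. Let $\nu$ be the resulting posterior.
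\item Set $p^{i+1}_\vt(a)\propto p^i_\vt(a)\exp\{-(\ell_\nu(a)-\lambda g_\nu(a))/(B^2N)\}$.
\end{enumerate}
The candidate for $\lambda$ is $p^i$ for a uniformly random $i\le n$. The regret of each candidate is estimated by averaging $N\ell_\theta(A_G)$ over $\lceil N^2|\Lambda|^2\rceil$ simulations with $\theta$ drawn from the prior. The candidate with the smallest estimate is returned.

The update moves $p_\vt$ toward actions that an agent facing $\vt$ tends to regard as rewarding or informative. The expected number of arithmetic operations is polynomial in $|\Theta|$, $|\A|$, $|\Y|$ and $N$, and all of them take place before the interaction begins.

\section{Example: Following a Trail}\label{sec:trail}

The following pointer-chasing problem shows why a new way of choosing targets is needed. Let $\theta$ be a uniformly random string of length $L$ over an alphabet of size $b$. The actions are the strings of length at most $L$, and the length of a string is its \emph{level}. Strings of length $L$ are \emph{leaves}. The leaf $\theta$ wins a reward of $1$, and every other leaf loses, with reward $0$. A string at level $k<L$ has reward $1-\delta$. If it is a prefix of $\theta$, then with probability $\kappa$ its outcome is the next symbol $\theta_{k+1}$. In all other cases its outcome is blank. A policy that follows these clues has regret at most $\delta L/\kappa$.

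The rate-distortion function is $R(D)=\min\{\I(\theta;\tilde A):\E\ell_\theta(\tilde A)\le D\}$. The next result, like all others, is proved in the appendix.

\begin{thm}\label{thm:example}
Take $b=2$, $\delta=\kappa=1$ and $L=\lceil2\log_2N\rceil$. Then TS, and STS with any fixed target that attains $R(D)$ for some $D\ge0$, have regret at least $N-1$. With hindsight target selection, STS has expected regret at most $76L\sqrt N$.
\end{thm}

A good target here is usually $\theta$ and occasionally a random prefix of $\theta$. The prefixes are dominated actions, so a rate-distortion criterion removes them, and with them the only quick way to learn $\theta$.

\section{A General Regret Bound}

\subsection{The Price of Information}

Write $\ip{p}{f}=\sum_ap(a)f(a)$. We say that a fixed target $q$, not depending on the seed, has \emph{price} $\lambda$ and \emph{loss} $c:\Theta\to[0,\infty)$ if
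\begin{equation}\label{eq:price}
\ip{q_\nu}{\ell_\nu}\le\int c\,d\nu+\lambda\ip{q_\nu}{g_\nu}\qquad\text{for every distribution }\nu\text{ on }\Theta.
\end{equation}
This is an additive form of the information ratio, of the kind used in \cite{dec}. If STS with target $q$ has information ratio at most $\Gamma$ under every $\nu$, then \eqref{eq:price} holds with $c(\vt)=\ip{q_\vt}{\ell_\vt}+\Gamma/(4\lambda)$. Under any policy, the chain rule gives
\begin{equation}\label{eq:chain}
\E\sum_t\alpha^tg_{\nu_t}(A_t)=\sum_t\alpha^t\,\I(\theta;Y_t\mid\F_t,A_t)\le H.
\end{equation}
Hence \eqref{eq:price} implies $\Reg(q)\le N\,\E c(\theta)+\lambda H$.

\subsection{Every Policy Yields a Target}

No structure is needed for \eqref{eq:price} to hold. Any policy supplies a target whose price is proportional to the number of periods for which the policy is run.

\begin{thm}\label{thm:occupancy}
Fix a policy $\pi$, an integer $T\ge1$ and $\epsilon\in(0,1]$. Let $q_\vt(a)$ be the expected fraction of the first $T$ periods in which $\pi$ plays $a$ under $\vt$. Then $q$ has price $64T/\epsilon$ and loss $(1+\epsilon)\ip{q_\vt}{\ell_\vt}$. Consequently
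\[
\Reg(q)\le(1+\epsilon)\,r_T(\pi)\,N+64TH/\epsilon.
\]
\end{thm}

The reason is that a policy can behave differently under two parameters only after telling them apart. To do so it must use actions that it plays under \emph{both}. STS plays such actions when it samples either parameter.

\subsection{Regret of Hindsight Target Selection}

Theorem \ref{thm:occupancy} starts from a good policy. The algorithm of Section \ref{sec:alg} achieves the same guarantee without being given one.

\begin{thm}\label{thm:hts}
Let $\Theta$, $\A$ and $\Y$ be finite, and let $p$ be returned by hindsight target selection. If some target has price $\lambda\in\Lambda$ and loss $c$, then $\E\,\Reg(p)\le N\,\E c(\theta)+\lambda H+2$. In particular, in every such problem,
\[
\E\,\Reg(p)\le76\sqrt{\rho HN}.
\]
\end{thm}

The algorithm does not need to know $\rho$. By the first statement, it also benefits from a small information ratio whenever some target has one.

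\subsection{Connections to Rate Distortion Theory}

Entropy enters these results only through \eqref{eq:chain}. Let $\tilde\theta\in\Theta$ be independent of the interaction given $\theta$. Then
\[
\I(\theta;Y_t\mid\F_t,A_t)\le\I(\tilde\theta;Y_t\mid\F_t,A_t)+\E\,\D(P_{\theta,A_t}\|P_{\tilde\theta,A_t}),
\]
as in \cite{jeon}. So $H$ may be taken to be any number, at least one, that bounds
\[
\inf_{\tilde\theta}\left\{\I(\theta;\tilde\theta)+N\,\E\sup_a\D(P_{\theta,a}\|P_{\tilde\theta,a})\right\}.
\]
Lossy compression therefore keeps its role, but it is applied to the outcome distributions. Theorem \ref{thm:example} shows that compressing only the decision can discard what is needed to learn it.

\section{Regret Bounds Without Entropy}

In problems such as the infinitely-armed bandit, the outcome distributions cannot be compressed at any finite rate. The results of this section make no assumption on the prior. Their targets are built from a given policy, so they describe what STS can achieve and do not give an efficient way to find the target.

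\subsection{Targets That Depend on the Trajectory}

\begin{thm}\label{thm:adapted}
For every policy $\pi$ and integer $T\ge1$, there is a policy that matches a target in the sense of \eqref{eq:match} and has regret at most $r_T(\pi)N+T^2/2$. In particular, every problem has a matching policy with regret at most $6(\rho N)^{2/3}$.
\end{thm}

The target is a random step of a run of $\pi$ that is assembled from the agent's own observations.

\subsection{Fixed Targets}

A fixed target cannot use those observations. Simulating $\pi$ with fresh noise can spread the target over exponentially many runs. We instead simulate with noise recorded in the seed, so that nearby parameters produce the same run. We use exponential clocks, as in \cite{li}, for the purpose served by shared random thresholds in replicable learning \cite{ilps}. Some simulated outcomes are then close calls that take many observations to settle. The target gives each step extra weight, inversely proportional to its margin, and this keeps the total cost quadratic in $T$.

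\begin{thm}\label{thm:fixed}
Let $|\Y|=m\ge2$. For every policy $\pi$, integer $1\le T\le N$ and $\epsilon\in(0,1]$, there is a fixed target $p$ such that, for every prior,
\[
\Reg(p)\le(1+\epsilon)\,r_T(\pi)\,N+C\epsilon^{-2}\,mT^2\log^4(mN/\epsilon),
\]
where $C$ is a universal constant. In particular, every problem with $m$ outcomes has a fixed target with regret $O\big(m^{1/3}(\rho N)^{2/3}\log^{4/3}(mN)\big)$.
\end{thm}

The proof does not use the countability of $\A$. As an illustration, consider Bernoulli rewards whose mean is concave and $1$-Lipschitz on the unit ball of $\mathbb R^d$. There TS can incur linear regret for exponentially many periods in $d$ \cite{bls}. The policy of \cite{agarwal} has $r_T\le\mathrm{poly}(d,\log T)/\sqrt T$ under every parameter. Taking $T=\lfloor N^{2/5}\rfloor$ gives a single target with regret $\mathrm{poly}(d,\log N)N^{4/5}$ under every prior.

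\section{Lower Bounds}

Under \eqref{eq:match}, the probability of playing any given set of actions is a martingale. This familiar fact is the obstacle. On a trail, a good policy moves all of its effort from one level to the next. A martingale is unlikely to give a level much more than its initial share, and most levels have a share of order $1/L$ or less. Following $L$ clues then takes about $L$ times longer than it should.

\begin{thm}\label{thm:lower}
There is a universal $c>0$ with the following property. For all $N\ge4$, $\rho\in[1,N]$ and $H\ge\log(9N)$, there is a finite problem with optimal regret at most $\rho$ and prior entropy at most $H$ in which every policy that matches a target has regret at least
\[
c\,\min\left\{N,\ \sqrt{\rho HN/\log N},\ (\rho N)^{2/3}\right\}.
\]
\end{thm}

Together with \eqref{eq:short} and Theorems \ref{thm:occupancy} and \ref{thm:adapted}, this establishes \eqref{eq:law}. The dependence on $m$ in Theorem \ref{thm:fixed} is also necessary.

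\begin{thm}\label{thm:lowerfixed}
There are universal $c>0$ and $N_0$ with the following property. For all $N\ge N_0$, $m\ge4$ and $1\le\rho\le\sqrt{N/m}$, there is a finite problem with at most $m$ outcomes and optimal regret at most $\rho$ in which every fixed target has regret at least $c\,m^{1/3}(\rho N)^{2/3}/\log N$.
\end{thm}

For $\rho=1$ and $m=\lfloor N\rfloor$, every fixed target has regret $\Omega(N/\log N)$, while a target that depends on the trajectory achieves $6N^{2/3}$. In this problem there are many good routes, and the environment reveals a random one. A fixed target commits the agent to waiting for a particular one.

\section{Conclusion}

With a suitable target, one posterior sample per period suffices to reproduce the average reward of any policy, at a one-time cost quadratic in that policy's horizon. For finite models, a target whose regret is bounded in terms of the Bayes-optimal regret can be computed without planning. The remaining loss comes from probability matching itself, so removing it requires changing the target over time or using another rule. Our bounds are sharp in the worst case. It remains open to approximate the best target for each individual problem, and to carry out hindsight selection when $\Theta$ is too large to enumerate.

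\appendix

\section{Proof of Theorem \ref{thm:example}: Rate-Distortion Targets on the Trail}

\begin{proof}
The optimal regret and the entropy are at most $L$, so the last claim follows from Theorem \ref{thm:hts}.

A policy that plays only leaves sees only losses until it finds $\theta$. Hence $\Prob(A_t=\theta)\le(t+1)2^{-L}$, its discounted reward is at most $N^22^{-L}\le1$, and its regret is at least $N-1$. This covers TS. If $R(D)=0$, the target is independent of $\theta$, so STS ignores its observations and the same bound holds.

Suppose that $R(D)>0$ and that a minimizer is a non-leaf with positive probability. Replace it by an independent uniform leaf on that event. Mutual information does not increase, and distortion strictly decreases. Next replace the result by an independent uniform leaf with a small probability. Distortion stays below $D$, and by convexity the mutual information falls below $R(D)$. This is a contradiction, so every minimizer is supported on leaves.
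\end{proof}

\section{Proof of Theorem \ref{thm:occupancy}: Every Policy Yields a Target}

For distributions with densities $f$ and $f'$, let
\[
h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2,\qquad\Delta(f,f')=\int\frac{(f-f')^2}{f+f'}.
\]
We use the standard inequalities $h^2\le\Delta\le2h^2$ and $h^2\le\D$.

The usual divergence decomposition \cite{gms} involves the expected number of plays under one parameter. We need the minimum under the two, as in the adversary method of query complexity \cite{aaronson}.

\begin{lemma}\label{lem:overlap}
For all $\vt,\vt'\in\Theta$,
\[
\Delta(q_\vt,q_{\vt'})\le4T\sum_a\min\{q_\vt(a),q_{\vt'}(a)\}\,\Delta(P_{\vt,a},P_{\vt',a}).
\]
\end{lemma}

\begin{proof}
Run $\pi$ with a parameter that equals $\vt$ or $\vt'$ with equal probability. The posterior probability $z_t$ of $\vt$ is a martingale with $z_0=1/2$. Suppose that $z_t=z$ and $A_t=a$, and let $f,f'$ be the two outcome densities of $a$. By Bayes' rule,
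\[
\E[(z_{t+1}-z_t)^2\mid\F_t,A_t]=z^2(1-z)^2\int\frac{(f-f')^2}{zf+(1-z)f'}\le z(1-z)\,\Delta(f,f').
\]
Moreover $\sum_{t<T}\E[z_t\mathbf 1\{A_t=a\}]=Tq_\vt(a)/2$, and the same identity holds with $1-z_t$ and $q_{\vt'}$. Since $z(1-z)\le\min\{z,1-z\}$,
\[
\mathrm{Var}(z_T)\le\frac T2\sum_a\min\{q_\vt(a),q_{\vt'}(a)\}\,\Delta(P_{\vt,a},P_{\vt',a}).
\]
Let $K$ be independent and uniform on $\{0,\ldots,T-1\}$. Then $A_K$ has distribution $(q_\vt+q_{\vt'})/2$, and $\E[z_T\mid A_K=a]=q_\vt(a)/(q_\vt(a)+q_{\vt'}(a))$. The variance of this conditional expectation equals $\Delta(q_\vt,q_{\vt'})/8$, and it is at most $\mathrm{Var}(z_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:occupancy}]
Draw $\vt$ and $\vt'$ independently from $\nu$, and put $k_\vt(a)=\D(P_{\vt,a}\|P_{\nu,a})$. The triangle inequality for $h$ gives $\Delta(P_{\vt,a},P_{\vt',a})\le4k_\vt(a)+4k_{\vt'}(a)$. In Lemma \ref{lem:overlap}, bound the minimum by $q_{\vt'}$ where it multiplies $k_\vt$, and by $q_\vt$ where it multiplies $k_{\vt'}$. Independence then yields
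\[
\E\,h^2(q_\vt,q_{\vt'})\le16T\,\E\big[\ip{q_{\vt'}}{k_\vt}+\ip{q_\vt}{k_{\vt'}}\big]=32T\ip{q_\nu}{g_\nu}.
\]
Pointwise, $q_{\vt'}\le(1+\epsilon)q_\vt+(1+1/\epsilon)(\sqrt{q_{\vt'}}-\sqrt{q_\vt})^2$. Since $0\le\ell_\vt\le1$,
\[
\ip{q_\nu}{\ell_\nu}=\E\ip{q_{\vt'}}{\ell_\vt}\le(1+\epsilon)\,\E\ip{q_\vt}{\ell_\vt}+\frac{64T}{\epsilon}\ip{q_\nu}{g_\nu}.
\]
This is \eqref{eq:price}. The regret bound follows from \eqref{eq:chain} and $\E\ip{q_\theta}{\ell_\theta}=r_T(\pi)$.
\end{proof}

\section{Proof of Theorem \ref{thm:hts}: Hindsight Target Selection}

As in imitation learning \cite{dagger}, we apply a no-regret method to the states that the current policy itself produces. We use the following bound \cite[Theorem 2.2]{cbl}. For any $n$ loss vectors with entries in an interval of length $B$, exponential weights with step size $\eta$ has average loss at most $\log|\A|/(\eta n)+\eta B^2/8$ above that of any fixed distribution.

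\begin{proof}
Let $q$ have price $\lambda\in\Lambda$ and loss $c$. Write $s_\nu=\ell_\nu-\lambda g_\nu$, whose entries lie in $[-\lambda\log|\Y|,1]$. Let $\nu^i_\vt$ be the posterior generated for $\vt$ in iteration $i$. With $\eta=1/(B^2N)$, the cited bound gives
\begin{equation}\label{eq:hedge}
\frac1n\sum_{i=1}^n\ip{p^i_\vt-q_\vt}{s_{\nu^i_\vt}}\le\frac1N\qquad\text{for every }\vt.
\end{equation}
Condition on the iterations before $i$, draw $\theta$ from the prior, and put $\nu=\nu^i_\theta$. Then $(\theta,\nu)$ is distributed as $(\theta,\nu_G)$ under STS with target $p^i$. In particular, $\theta$ has conditional distribution $\nu$ given $\nu$. By \eqref{eq:price} and \eqref{eq:chain},
\begin{align*}
\E\ip{q_\theta}{s_\nu}&=\E\ip{q_\nu}{s_\nu}\le\E c(\theta),\\
\E\ip{p^i_\theta}{s_\nu}&=\E\ip{p^i_\nu}{s_\nu}=\frac1N\,\E\sum_t\alpha^t\big(\ell_\theta(A_t)-\lambda g_{\nu_t}(A_t)\big)\ge\frac{\Reg(p^i)-\lambda H}{N}.
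\end{align*}
Averaging \eqref{eq:hedge} over the prior shows that the candidate for $\lambda$ has expected regret at most $N\E c(\theta)+\lambda H+1$. Each final estimate is unbiased and has standard deviation at most $1/(2|\Lambda|)$. The largest error thus has mean at most $1/2$, and the selection adds at most $1$.

For the second claim, put $u=\sqrt{\rho N/H}\le N$. If $u<1$, the claimed bound exceeds $N$. Otherwise let $T$ be the power of two in $(u/2,u]$. Apply Theorem \ref{thm:occupancy} with $\epsilon=1$ to a policy with regret at most $\rho$. The resulting price $64T$ lies in $\Lambda$, so by \eqref{eq:short},
\[
\E\,\Reg(p)\le2e\rho N/T+64TH+2\le(4e+65)\sqrt{\rho HN}\le76\sqrt{\rho HN}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:adapted}: Targets That Depend on the Trajectory}

\begin{proof}
Fix the randomness of $\pi$ so that $r_T(\pi)$ does not increase. Then $\pi$ maps each list $S$ of action--outcome pairs to an action $\pi(S)$. Extract a list $S_t$ from the agent's history as follows. Start with the empty list. If $|S_t|<T-1$ and $A_t=\pi(S_t)$, append $(A_t,Y_t)$. Otherwise leave the list unchanged.

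In period $t$, the agent draws $\hat\theta_t$ from the posterior. It extends $S_t$ to a run of $\pi$ with $T$ actions by simulating outcomes from $\hat\theta_t$. It then plays the action of this run whose index is $K_t$, drawn uniformly from $\{0,\ldots,T-1\}$.

An incomplete list grows with probability at least $1/T$ in each period, so it is eventually completed. Let $a_0,\ldots,a_{T-1}$ be the actions of $\pi$ along the completed list. Define $\tilde A=a_K$, where $K$ is uniform and independent of everything else.

Whether an outcome is appended is decided before that outcome is drawn. Hence, given $(\theta,\F_t)$, the completed list is distributed as a continuation of $S_t$ by $\pi$ under $\theta$. Averaging over the posterior proves \eqref{eq:match}. The case $t=0$ shows that $\E\ell_\theta(\tilde A)=r_T(\pi)$.

If $K_t\le|S_t|$, then $A_t=a_{K_t}$. Since $K_t$ is independent of $(\theta,\F_t)$, this event contributes at most $r_T(\pi)$ to the expected regret of period $t$. For $k<T-1$, the list has length $k$ for at most $T$ periods in expectation. In each of them, $K_t>k$ with probability $(T-1-k)/T$. The expected number of periods with $K_t>|S_t|$ is therefore at most $\sum_{k<T-1}(T-1-k)\le T^2/2$.

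For the last claim, take $T=\lfloor(\rho N)^{1/3}\rfloor$ and use \eqref{eq:short} and $2e+1/2<6$.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}: Fixed Targets}

Set
\[
\gamma=\epsilon/8,\qquad M=\lceil3\gamma^{-1}\log N\rceil,\qquad v=4T\sqrt m/\gamma,\qquad Z=2v\log v,
\]
so that $v\log Z\le Z$. Let $x_{\vt,a}=(\sqrt{P_{\vt,a}(y)})_{y\in\Y}$.

Given independent standard exponential clocks $(E_y)_{y\in\Y}$, the \emph{winner} of $x\in[0,\infty)^m$ is the $y$ that maximizes $x_y^2/E_y$, with ties broken in a fixed order. The \emph{margin} of $x$ is its distance, in the maximum norm, from the vectors with a different winner. The winner of $x_{\vt,a}$ has distribution $P_{\vt,a}$.

\begin{lemma}\label{lem:margin}
If $\|x\|_2=1$, its margin $\mu$ satisfies $\E[1/\max\{\mu,1/Z\}]\le\gamma Z/T$.
\end{lemma}

\begin{proof}
Let $s\sqrt m\le1/4$. If $(x_y-s)_+^2/E_y>(x_z+s)^2/E_z$ for some $y$ and all $z\ne y$, then $\mu\ge s$. These events are disjoint for different $y$, so
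\[
\Prob(\mu\ge s)\ge\frac{\sum_y(x_y-s)_+^2}{\sum_z(x_z+s)^2}\ge\left(\frac{1-s\sqrt m}{1+s\sqrt m}\right)^2\ge1-4s\sqrt m.
\]
The expectation is thus at most $\int_0^Z\min\{1,4\sqrt m/u\}\,du\le4\sqrt m\log Z\le\gamma Z/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\textbf{The target.} For each $j\le M$, the seed contains an independent copy of the randomness of $\pi$ and independent clocks for each step $k<T$. Run $j$ under $\vt$ simulates $\pi$. At step $k$ it takes an action $a=a_{jk}(\vt)$, and the outcome is the winner of $x_{\vt,a}$. Let $\mu_{jk}(\vt)$ be the corresponding margin, and let $\mu^+_{jk}=\max\{\mu_{jk},1/Z\}$. For each $\vt$, these are $M$ independent runs of $\pi$ under $\vt$.

Call run $j$ \emph{stable} if $\sum_k1/\mu_{jk}<Z$. An unstable run has $\sum_k1/\mu^+_{jk}\ge Z$, which has probability at most $\gamma$ by Lemma \ref{lem:margin}. Call $\vt$ \emph{typical} if its number $M'$ of stable runs is at least $(1-2\gamma)M$. By Chernoff's bound, each $\vt$ is typical except with probability $e^{-\gamma M/3}\le1/N$.

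For typical $\vt$, choose a stable run $j$ uniformly. Choose each step $k$ with probability $1/(Z\mu_{jk})$, and with the remaining probability choose a uniform step. The target is $a_{jk}(\vt)$. For stable $j$, the probability $w_{jk}$ of the pair $(j,k)$ satisfies
\begin{equation}\label{eq:weights}
\frac1{M'Z\mu_{jk}}\le w_{jk}\le\frac1{M'}\left(\frac1T+\frac1{Z\mu_{jk}}\right).
\end{equation}
For other $\vt$, the target is a default action.

\textbf{Confidence sets.} We use the fact, exploited in \cite{rv14}, that $(\F_t,\hat\theta_t)$ and $(\F_t,\theta)$ have the same distribution. Periods $t\ge N_1=\lceil N^2\rceil$ contribute at most $Ne^{-N}\le1$ to the regret, so let $t<N_1$. Let $n_t(a)$ count the plays of $a$ before $t$, and put
\[
\beta=8\log(2mN_1^2N),\qquad b_t(a)=\sqrt{\beta/(n_t(a)+1)}.
\]
If $\hat f$ is the frequency in $n$ independent trials of an event of probability $f$, then Chernoff's bound and $h^2\le\D$ give $\Prob(|\hat f^{1/2}-f^{1/2}|\ge u)\le2e^{-nu^2}$. Take a union bound over outcomes, sample sizes, and the distinct actions played, indexed in order of first play. Except with probability $1/N$, for every action $a$ played so far, $x_{\theta,a}$ is within $b_t(a)/2$ of the vector of square roots of the empirical frequencies. The same holds for $\hat\theta_t$. Since $b_t(a)\ge1$ for unplayed actions, except with probability $3/N$ we have
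\begin{equation}\label{eq:good}
\hat\theta_t\text{ is typical},\qquad\|x_{\theta,a}-x_{\hat\theta_t,a}\|_\infty\le b_t(a)\ \text{ for all }a.
\end{equation}

\textbf{One period.} Condition on $(\F_t,\theta,\hat\theta_t)$ and assume \eqref{eq:good}. Quantities with hats, and $M'$, refer to $\hat\theta_t$. The others refer to $\theta$. Define the charge
\[
\phi_t(a)=Z\,b_t(a)\sum_{j,k}\mathbf 1\{a_{jk}=a,\ b_t(a)\ge\mu^+_{jk}/2\}.
\]
Let run $j$ be stable for $\hat\theta_t$, so that $\hat\mu_{jk}>1/Z$ for all $k$. There are three cases.
\begin{enumerate}
\item \emph{The outcomes of run $j$ differ under $\theta$ and $\hat\theta_t$.} At the first step $k$ where they differ, the action $a=a_{jk}=\hat a_{jk}$ is common. Both margins are at most $b_t(a)$, and hence so is $\mu^+_{jk}$. By \eqref{eq:weights}, the probability of choosing run $j$ is
\[
1/M'\le Z\hat\mu_{jk}\hat w_{jk}\le\hat w_{jk}\,\phi_t(\hat a_{jk}).
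\]
\item \emph{The outcomes agree, and step $k$ has $\hat\mu_{jk}<\mu^+_{jk}/2$.} Then $\mu^+_{jk}=\mu_{jk}>2/Z$. The two margins are distances to the same set, so $b_t(a_{jk})\ge\mu_{jk}-\hat\mu_{jk}>\mu^+_{jk}/2>1/Z$. Hence $\phi_t(\hat a_{jk})\ge1$, and this step is chosen with probability at most $\hat w_{jk}\phi_t(\hat a_{jk})$.
\item \emph{The outcomes agree, and step $k$ has $\hat\mu_{jk}\ge\mu^+_{jk}/2$.} Then $\hat a_{jk}=a_{jk}$ and $\hat w_{jk}\le(1/T+2/(Z\mu^+_{jk}))/M'$.
\end{enumerate}
The pairs $(j,k)$ used in the first two cases are distinct. These cases therefore have total probability at most $\sum_{j,k}\hat w_{jk}\phi_t(\hat a_{jk})$, the conditional mean of $\phi_t(A_t)$. Taking expectations,
\[
\E\ell_\theta(A_t)\le\frac3N+\E\phi_t(A_t)+\frac1{(1-2\gamma)M}\sum_{j,k}\E\left[\left(\frac1T+\frac2{Z\mu^+_{jk}}\right)\ell_\theta(a_{jk})\right].
\]
The clocks of step $k$ in run $j$ are independent of $(\theta,a_{jk})$. By Lemma \ref{lem:margin}, the last term is at most $\frac{1+2\gamma}{1-2\gamma}r_T(\pi)\le(1+\epsilon)r_T(\pi)$.

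\textbf{Total charge.} The pair $(j,k)$ contributes $Z\sqrt{\beta/n}$ at the $n$th play of $a_{jk}$, and only if $n\le4\beta/(\mu^+_{jk})^2$. Its total contribution is at most $4\beta Z/\mu^+_{jk}$. By Lemma \ref{lem:margin},
\[
\sum_t\E\phi_t(A_t)\le4\beta\gamma MZ^2=O\big(\epsilon^{-2}mT^2\log^4(mN/\epsilon)\big).
\]
Summing the one-period bound with weights $\alpha^t$ proves the first claim.

For the second, take $\epsilon=1$ and $T=\lfloor(\rho N/(m\log^4(mN)))^{1/3}\rfloor$, and use \eqref{eq:short}. If this $T$ is zero, the claimed bound exceeds $N$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: A Lower Bound for All Targets}

The following lemma serves both lower bounds. It concerns problems whose actions form a tree of depth $L$, in which non-leaves have gap $\delta$ and losing leaves have gap $1$. For $k<L$, let $U_t(k)$ be the probability, given $\F_t$, that $A_t$ is at level $k$. Call level $k$ \emph{$x$-heavy} if $U_t(k)\ge x$ for some $t$.

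\begin{lemma}\label{lem:heavy}
Under any policy that matches a target:
\begin{enumerate}
\item The expected number of $x$-heavy levels is at most $1/x$.
\item If $n\le N$ and the probability of a win in the first $n$ periods is at most $1/4$, then regret is at least $\min\{\delta N/2,\ n/(4e)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:match}, each $U_t(k)$ is a nonnegative martingale, and $\sum_k\E U_0(k)\le1$. The first claim follows from Doob's maximal inequality. Also by \eqref{eq:match}, the probability that $A_t$ is a leaf does not depend on $t$. If it is at most $1/2$, regret is at least $\delta N/2$. Otherwise a losing leaf is played with probability at least $1/4$ in each of the first $n$ periods.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the trail of Section \ref{sec:trail} with
\[
L=\left\lfloor\min\left\{\frac N\rho,\ \frac H{\log(9N)},\ (\rho N)^{1/3}\right\}\right\rfloor,\qquad
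\kappa=\sqrt{\frac{L^3}{\rho N}},\qquad\delta=\sqrt{\frac{L\rho}N}.
\]
Then $L\ge1$ and $\kappa,\delta\le1$. Moreover $\delta L/\kappa=\rho$ and $\delta N=L^2/\kappa=\sqrt{L\rho N}$. Put $n=\lceil L^2/(256\kappa)\rceil\le N$ and $b=9n$. The entropy is $L\log b\le H$. By Lemma \ref{lem:heavy}, it suffices to show that a win in the first $n$ periods has probability at most $1/4$.

Let $K_t$ be the number of levels at which a symbol has been revealed before period $t$. Call period $t$ \emph{lucky} if $A_t$ is a prefix of $\theta$, possibly all of $\theta$, of length greater than $K_t$.

Condition on $(\F_t,A_t)$ and on no earlier period being lucky. The revealed symbols are then the first $K_t$. The parameter is uniform over the strings that begin with these symbols and extend no earlier action $A_s$ of length greater than $K_s$, since all such strings have the same likelihood. If $K_t<L$, these exclusions affect at most $n$ values of the next symbol, and each unaffected value has maximal probability. Every value thus has probability at most $1/(b-n)=1/(8n)$. So one of the first $n$ periods is lucky with probability at most $1/8$.

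Without luck, a win requires that each level $k$ be passed in some period $t\le n-2$, in which $K_t=k$, the agent plays at level $k$, and a symbol is revealed. Take $x=16/L$. The expected number of such periods with $U_t(K_t)<x$ is at most $(n-1)\kappa x\le L/16$. The expected number of $x$-heavy levels is at most $L/16$. A win without luck forces the sum of these two counts to be at least $L$. By Markov's inequality, this has probability at most $1/8$.
\end{proof}

\section{Proof of Theorem \ref{thm:lowerfixed}: A Lower Bound for Fixed Targets}

\begin{proof}
\textbf{The problem.} Put $w=\lfloor m/2\rfloor-1\ge m/5$ and
\[
J=\lceil\log_2(32N)\rceil,\qquad L=\lceil4J(\rho N/w)^{1/3}\rceil,\qquad\delta=\rho/L,\qquad n=\lceil\delta N\rceil.
\]
Since $1\le\rho^3\le\rho N/w$, we have $L\ge4J$, $\delta\le1/(4J)$ and $n\le N$. Let $u=w^{1/3}(\rho N)^{2/3}$. For $N\ge N_0$,
\begin{equation}\label{eq:params}
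\frac u{5J}\le\delta N\le n\le\frac u{2J}\le\frac{Ju}{128}\le\frac{wL^2}{2048J}.
\end{equation}

The actions are the nodes of a tree of depth $L$. The edges below a non-leaf $v$ are labeled $(i,s)$, with $i\in\{1,\ldots,w\}$ and $s\in\{0,1\}$. The parameter consists of independent fair bits $\theta_{v,i}$, and an edge is \emph{valid} if $s=\theta_{v,i}$. Playing $v$ gives reward $1-\delta$ and outcome $(i,\theta_{v,i})$ for a uniformly random $i$. Both edges with that index are then \emph{seen}. The edges of a node are those on its path from the root. A leaf wins reward $1$ if all its edges are valid, and otherwise loses with reward $0$.

There are $2w+2\le m$ outcomes, and following the revealed edges has regret at most $\delta L=\rho$. By Lemma \ref{lem:heavy} and \eqref{eq:params}, it suffices to show that STS with a fixed target wins in the first $n$ periods with probability at most $1/4$.

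\textbf{Guessing is rare.} Consider a reference experiment in which all leaves lose, with the policy extended arbitrarily to impossible histories. In it, the unseen bits are independent and fair given $(\F_t,A_t)$. The two experiments can be coupled to agree until the outcome of the first win. This has two consequences.
\begin{itemize}
\item The probability that the first win occurs before period $n$, at a leaf with more than $J$ unseen edges, is at most $n2^{-J}$.
\item Let $\mathcal B$ be the event that, before period $n$ and before any win, the agent plays a node with at least $8J$ unseen edges and at most $J$ invalid edges. By Hoeffding's inequality, $\Prob(\mathcal B)\le ne^{-9J/4}\le n4^{-J}$.
\end{itemize}

\textbf{The target is revealed slowly.} Take $x=wL/(64Jn)$. Let $X_t$ indicate that in period $t$ one of the $8J$ unseen edges of $\tilde A$ nearest the root becomes seen, through a play at a level $k$ with $U_t(k)<x$. Because the target is fixed, conditioning on $(\theta,\tilde A)$ in addition to $\F_t$ changes the distribution of neither $A_t$ nor the returned index. Thus
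\[
\Prob(X_t=1\mid\theta,\tilde A,\F_t)\le8Jx/w=L/(8n).
\]
For $X=\sum_{t<n}X_t$, this gives $\E e^X\le e^{L/4}$. Hence $\Prob(X\ge L/2)\le e^{-L/4}\le2^{-J}$.

\textbf{Matching.} Call a leaf \emph{promising} at time $t$ if it has at most $J$ unseen edges and all its seen edges are valid. Let $\mathcal E_t$ be the event that there is no win before $t$ and that at most $L/4$ levels have $\max_{s\le t}U_s(k)\ge x$. The set of promising leaves and $\mathcal E_t$ are determined by $\F_t$, so by \eqref{eq:match},
\[
\Prob(A_t\text{ is promising at time }t,\ \mathcal E_t)=\Prob(\tilde A\text{ is promising at time }t,\ \mathcal E_t).
\]
Suppose that $t<n$, that the event on the right occurs, and that $\mathcal B$ does not. Then $\tilde A$ has at most $J$ invalid edges and at least $L-J$ seen edges. When each of the latter was first seen, the agent played its upper endpoint, which has at most $J$ invalid edges. That node therefore had fewer than $8J$ unseen edges. So the edge was among the $8J$ unseen edges of $\tilde A$ nearest the root. On $\mathcal E_t$, all but $L/4$ of these edges are counted by $X$, and so $X\ge L-J-L/4\ge L/2$. The displayed probability is therefore at most $n4^{-J}+2^{-J}$.

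Finally, by Lemma \ref{lem:heavy} and \eqref{eq:params}, more than $L/4$ levels are $x$-heavy with probability at most $4/(xL)\le1/8$. A winning leaf with at most $J$ unseen edges is promising. Since $n2^{-J}\le1/32$, the probability of a win in the first $n$ periods is at most
\[
\frac18+n2^{-J}+n\left(n4^{-J}+2^{-J}\right)<\frac14.\qedhere
\]
\end{proof}

\end{document}
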